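\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbb I}
\newcommand{\QED}{\hfill Q.E.D.}

\title{\Large Using a Second Matched Control to Optimally Combine a Trial and an Observational Study under Two Sensitivity Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized controlled trial (RCT) is silent about subjects it could not enroll, and an observational study (OS) may be confounded. Yu, Karmakar, Vandeleest and Schwarz bound these two biases by parameters $\Delta$ and $\Gamma$ and merge the two sensitivity analyses by Fisher's rule. Their efficiency theorem asserts a gain of unspecified size when the two intervals are asymptotically tied and the confidence level tends to one. Under the same sensitivity model, we construct an interval whose gain at a tie does not vanish when $\Gamma>1$, holds at fixed confidence levels, and is also a gain over the Fisher interval. Given a valid interval from the trial, ours has finite-sample coverage under arbitrary effect heterogeneity and any working outcome model. It approaches the smallest limit open to a valid procedure. With two controls per treated subject that limit is the sharp identified interval; with matched pairs it is in general larger, and we determine it. With two controls and an accurate working model, the OS contributes an excess length of order $n^{-(1+\kappa)/4}$, where $\kappa\in[0,1]$ measures how little outcome mass lies near an expectile. Bounded densities give $n^{-1/2}$. These rates cannot be improved.
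\end{abstract}

\noindent{\it Keywords:} Data fusion, expectile, matching, partial identification, sensitivity analysis.

\section{Introduction}

\subsection{Two studies and two sources of bias}

A causal conclusion can fail in two ways. It may be wrong for the subjects who were studied, or it may be right for them and wrong for the population of interest. An RCT guards against the first failure, but its eligibility rules invite the second. An OS can cover the whole population, at the price of hidden confounding. When both are available and each bias is only known to be bounded, how short can a valid confidence interval be?

One line of work analyzes the studies separately and merges the results. Yu et al.\ (2024) use the $\Gamma$ model of Rosenbaum (2002) for a matched OS, bound the trial's generalizability bias by $\Delta$, and invert Fisher's combination of the two $p$-values. Their Theorem 4 gives coverage if both $p$-values are valid. Their Theorem 5 states that the combined limit eventually improves on both individual limits, provided that these are asymptotically equal and $\alpha\to0$. Balaji and Lehmann (2026), building on Chernozhukov et al.\ (2013), optimize convex combinations of the two studies' bounds. All of these procedures aim at the intersection of the two single-study identified intervals.

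A second line combines the studies within subpopulations. Jiang et al.\ (2024) use the trial for eligible subjects and a sensitivity analysis for the rest, and show that this narrows the OS bounds. Lanners et al.\ (2025) intersect bounds at each covariate value. Both work with other sensitivity models, and their inference relies on consistent nuisance estimates. Under Rosenbaum's model, Yadlowsky et al.\ (2022) showed that the sharp bound on a counterfactual mean is a conditional expectile. Their confidence limits require nuisance errors of order $o_p(n^{-1/4})$. For the marginal sensitivity model, Dorn et al.\ (2025) obtain limits that survive a wrong outcome model. The usual score for an expectile has no such protection, as B\"ucker (2026) also observes.

This paper determines the best large-sample interval for the $(\Gamma,\Delta)$ model in a matched design and shows how to attain it.
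\begin{enumerate}
\item Theorem \ref{thm:main} gives an interval that is valid in finite samples whatever outcome model is used. With a nearest-neighbor outcome model it approaches an explicit limit at every law. With two controls per set, this limit is the sharp identified interval, and it can be approached at the root-$n$ rate.
\item Theorem \ref{thm:lower} shows that neither the limit nor the rate can be improved. In particular, matched pairs cannot in general reach the sharp interval.
\item Theorem \ref{thm:gain} strengthens the efficiency claim of Yu et al. Under their tie condition, and for $\Gamma>1$, our interval is shorter than the OS, RCT and Fisher intervals by an explicit constant.
\end{enumerate}
The main tool is Theorem \ref{thm:score}. It supplies a function of two control outcomes whose mean is at least the expectile under every distribution, and exceeds it only to second order near a chosen regular distribution.

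Several ingredients are borrowed. The split by eligibility is that of Jiang et al.\ (2024). The expectile bound and the linear part of our score are from Yadlowsky et al.\ (2022). Using a fitted model only to select an always-valid bound follows Dorn et al.\ (2025) and Ji et al.\ (2023). Lee and Weidner (2021), in a problem of limited overlap, use a few units with equal covariates to build polynomial bounds that are exact at a reference value. Our lower bounds use the random-mixture method of Lepski et al.\ (1999) and Ingster and Suslina (2003).

\subsection{A motivating example: What the intersection leaves unused}\label{sec:example}

Let both potential outcomes be uniform on $[0,1]$, independently of covariates and treatment. Suppose that three quarters of the treated OS population is eligible for the trial, and that the analyst allows $\Gamma=4$ and $\Delta=1/6$. With unlimited data, each study alone confines the effect to $[-1/6,1/6]$, and merging their $p$-values gives the same interval. However, the trial removes the confounding for the eligible three quarters, so the effect must lie in $[-1/24,1/24]$.

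The difficulty is to reach the smaller interval with guaranteed coverage. The bound in a matched set is a nonlinear function of that set's outcome distribution, from which we see only a few draws. Here, with two controls per set and the pooled distribution of controls as working model, our interval approaches $[-1/24,1/24]$ at rate $n^{-1/2}$, apart from the trial's own error. It would keep its coverage if the pooled model were wrong.

\section{Notation and Framework}

An OS unit has covariates $X\in\mathbb R^d$, treatment $Z$, potential outcomes $Y(0),Y(1)\in[0,1]$ and observed outcome $Y=Y(Z)$. Supplement S2 treats unbounded outcomes. Write $E_1$ for expectation among treated OS units. The trial enrolls only from a known set $\X$, the common support, whose complement is the external support. Put $D=\ind\{X\in\X\}$ and $\omega=E_1D>0$. The target is the average effect on the treated, $\beta$, and the trial informs us about its analogue $\theta$ on $\X$:
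\[
\beta=E_1\{Y(1)-Y(0)\},\qquad \theta=E_1\{Y(1)-Y(0)\mid D=1\}.
\]

\begin{assumption}\label{a:sens}
For given $\Gamma\ge1$ and $\Delta\ge0$, and some positive function $\varphi$,
\begin{gather}
\varphi(X)\le\frac{\Pr\{Z=1\mid X,Y(0),Y(1)\}}{\Pr\{Z=0\mid X,Y(0),Y(1)\}}\le\Gamma\varphi(X),\label{eq:gamma}\\
|\beta-\theta|\le\Delta.\label{eq:delta}
\end{gather}
\end{assumption}

\begin{assumption}\label{a:design}
The OS has $2n\geq4$ matched sets. Set $i$ has one treated unit and $k\ge1$ controls, all with covariate value $X_i$. The $X_i$ are i.i.d.\ from the law of $X$ given $Z=1$. Given the trial data and the OS covariates and treatments, the matched outcomes are independent. The treated outcome $Y_{i0}$ has the law of $Y$ given $X=X_i,Z=1$, with mean $\mu(X_i)$. The control outcomes $Y_{i1},\dots,Y_{ik}$ have the law $F_{X_i}$ of $Y$ given $X=X_i,Z=0$.
\end{assumption}

Assumption \ref{a:sens} is the two-parameter model of Yu et al.\ (2024). Assumption \ref{a:design} expresses their i.i.d.\ sampling and their idealization of exact matching. The data consist of the trial, the OS covariates and treatments, and the matched outcomes. Nothing is assumed about how $F_x$ or the treatment effect varies with $x$. Both assumptions hold throughout, and $k$ is fixed.

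For a law $P$, let $\N(P)$ contain the laws that satisfy Assumption \ref{a:sens} and differ from $P$ only in the distribution of $(Y(0),Y(1))$ given $(X,Z)$ for $X\notin\X$. Such a change leaves $\theta$, the trial, and any assumption linking the studies on $\X$ intact. A lower limit $\widetilde L$ is \emph{honest} if $P'\{\widetilde L\le\beta(P')\}\ge1-\alpha$ for all $P'\in\N(P)$, and similarly for an upper limit.

We identify a distribution with its distribution function. We write $Ff=\int f\,dF$, $F^2K=\iint K\,dF\,dF$, $\|F-G\|=\sup_y|F(y)-G(y)|$ and $W(F,G)=\int|F(y)-G(y)|\,dy$. The law of $1-Y$ for $Y\sim F$ is $F^\dagger$.

Section \ref{sec:design} defines the limiting interval for each design. Section \ref{sec:inference} contains the procedure and the main theorems, and Section \ref{sec:examples} discusses their scope. Proofs are in the supplement.

\section{Design: What a Matched Study Can Identify}\label{sec:design}

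\subsection{Bounds for the two-parameter model}

Put $\gamma=\Gamma-1$ and
\[
\psi_t(y)=(y-t)+\gamma(y-t)_+ .
\]
The unique root $t=e(F)$ of $F\psi_t=0$ is the expectile of $F$ at level $\Gamma/(1+\Gamma)$ (Newey and Powell, 1987). For $k\ge2$ let $e_k=e$. For pairs we need the concave envelope
\[
e_1(F)=\sup\Big\{\sum_jw_je(H_j): F=\sum_jw_jH_j\text{ is a finite mixture}\Big\}\ \ge e(F).
\]
Define bounds on the effect among treated units at $x$, and their contributions from the two regions:
\begin{gather*}
\tau_k^-(x)=\mu(x)-e_k(F_x),\qquad \tau_k^+(x)=\mu(x)-1+e_k(F_x^\dagger),\\
a_k^\pm=E_1\{D\tau_k^\pm(X)\},\qquad c_k^\pm=E_1\{(1-D)\tau_k^\pm(X)\}.
\end{gather*}
The OS alone gives $[a_k^-+c_k^-,\,a_k^++c_k^+]$, and the trial alone gives $[\theta-\Delta,\theta+\Delta]$. Denote their intersection by $[L_k^\cap,U_k^\cap]$. Our target instead has endpoints
\begin{equation}\label{eq:target}
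L_k=\max\{\omega\theta+c_k^-,\ \theta-\Delta\},\qquad U_k=\min\{\omega\theta+c_k^+,\ \theta+\Delta\}.
\end{equation}

\begin{proposition}\label{prop:id}
For every $k$, we have $a_k^-\le\omega\theta\le a_k^+$ and $L_k^\cap\le L_k\le\beta\le U_k\le U_k^\cap$. Every point of $[L_2,U_2]$ equals $\beta(P')$ for some $P'\in\N(P)$ under which the data have the same law as under $P$.
\end{proposition}

Thus $[L_2,U_2]$ is the sharp identified interval. In Section \ref{sec:example}, $e(F_x)=2/3$ and $\tau_2^\pm=\pm1/6$, which gives the numbers stated there.

\subsection{One control or two}

A single control cannot reveal whether its outcome came from $F_x$ or from a randomly chosen component of a mixture equal to $F_x$. This is why $e_1$ governs pairs. Two controls would share the component, and their outcomes would be dependent. The next result says when the distinction matters.

\begin{proposition}\label{prop:pairs}
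We have $e_1(F)>e(F)$ if and only if $\Gamma>1$ and the support of $F$ has at least three points.
\end{proposition}

Consequently $L_1<L_2$ whenever $\Gamma>1$, $L_2>\theta-\Delta$, and $F_x$ has three or more support points on a part of the external support with positive probability.

\section{Inference: A Sharp Two-parameter Sensitivity Analysis}\label{sec:inference}

\subsection{Inference from the OS: scores that bound an expectile}

\subsubsection{Two scores based on two controls}

Let $G$ be a guess at a control distribution $F$ on $[0,1]$, put $t=e(G)$, and fix $b\in(0,1]$. We always have $|e(F)-t|\le|F\psi_t|$, and two controls estimate $(F\psi_t)^2$ without bias. This suggests the score
\[
S_b(y,y')=t+\frac{\psi_t(y)\psi_t(y')}{2b}+\frac b2 .
\]
Even when $G=F$, its bias is of order $b$ and its standard deviation of order $1/b$, so it yields only the rate $n^{-1/4}$. To do better, we estimate the linear part of $e(F)-t$ directly and bound the remainder at all distances from $t$ at once. Define
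\begin{gather*}
\nu=1+\gamma\{1-G(t)\},\qquad \lambda=\sup_{|u|\le1}\frac{|u|\,|G(t+u)-G(t)|}{u^2+b^2},\\
\xi(y)=\ind\{y\le t\}-G(t),\qquad \zeta_u(y)=\ind\{y\le t+u\}-G(t+u)-\xi(y),
\end{gather*}
and
\begin{multline}\label{eq:R}
R_b(y,y')=t+\frac{\psi_t(y)+\psi_t(y')}{2\nu}\\
+\frac\gamma\nu\left[\Big(\lambda+\frac32\Big)\{\psi_t(y)\psi_t(y')+b^2\}+\frac{\xi(y)\xi(y')}2+\frac14\int_{-1}^1\frac{\zeta_u(y)\zeta_u(y')}{|u|+b}\,du\right].
\end{multline}
The accuracy of $R_b$ depends on the mass near the expectile. For $\kappa\in[0,1]$ and $B<\infty$, consider the condition
\begin{equation}\label{eq:margin}
F\big([e(F)-u,\ e(F)+u]\big)\le Bu^\kappa\quad\text{for all }u>0 .
\end{equation}
Every distribution satisfies it with $\kappa=0$ and $B=1$. It holds with $\kappa=1$ if $F$ has a bounded density, or has finite support not containing $e(F)$.

\begin{theorem}\label{thm:score}
Let $F$ and $G$ be any distributions on $[0,1]$, and let $b\in(0,1]$.
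\begin{enumerate}
\item[(a)] Both scores are bounded in absolute value by $2\Gamma^3/b$, and $F^2S_b\ge e(F)$ and $F^2R_b\ge e(F)$.
\item[(b)] $F^2S_b-e(F)\le\Gamma W(F,G)+\Gamma^2W(F,G)^2/(2b)+b/2$.
\item[(c)] If \eqref{eq:margin} holds and $\epsilon=\|F-G\|$, then, with $C$ depending only on $\Gamma$ and $B$,
\[
F^2R_b-e(F)\le C\Big\{\frac{(b^\kappa+\epsilon^\kappa)(b^2+\epsilon^2)}b+\epsilon^2\log\frac2b\Big\},\qquad
\{F^2(R_b^2)\}^{1/2}\le C\,\frac{b^\kappa+\epsilon^\kappa}b .
\]
\end{enumerate}
\end{theorem}

Part (a) requires no relation between $F$ and $G$. When $\kappa=1$ and $G=F$, part (c) gives bias $O(b^2)$ with bounded variance. For pairs, Supplement S1 constructs bounded scores $\Pi_m(y)$, $m\ge1$, that play the same role for $e_1$.

\subsubsection{Confidence limits}

Use the first $n$ matched sets to fit distributions $G_x$ on $[0,1]$ by any method. Index the remaining sets by $i=1,\dots,n$. Fix $\alpha\in(0,1/2]$ and put $A=\log(1/\alpha)$. We use a list of scores $K$ with weights $\pi_K$ that sum to one.
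\begin{itemize}
\item For $k\ge2$, the list contains $S_{b_j}$ and $R_{b_j}$ for $j\ge0$, each with weight $2^{-j-2}$, where $b_j=\min\{1,2^j(A/n)^{1/4}\}$.
\item For $k=1$, it contains $\Pi_m$ for $m\geq1$, with weight $2^{-m}$.
\end{itemize}
Let $K_i$ be the score built from $G_{X_i}$ and evaluated at the controls of set $i$, averaged over all pairs of distinct controls if $k\ge2$. Let $M_K$ be one plus the known bound on $|K|$, and put $\Lambda_K=\log\{20/(\alpha\pi_K)\}$. With $\bar T_K$ and $\hat\sigma_K^2$ the sample mean and unbiased sample variance of $T_i=(1-D_i)(Y_{i0}-K_i)$, set
\begin{equation}\label{eq:chat}
\hat c^-=\sup_K\left\{\bar T_K-\sqrt{\frac{2\hat\sigma_K^2\Lambda_K}n}-\frac{14M_K\Lambda_K}{3(n-1)}\right\}.
\end{equation}
Omitting the factor $1-D_i$ gives the OS-only limit $\hat o^-$. To obtain $\hat c^+$ and $\hat o^+$, repeat the calculation with outcomes $1-Y$ and working model $G_x^\dagger$, and change the sign.

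\subsection{Inference from the RCT}

Like Theorem 4 of Yu et al.\ (2024), our result takes a valid analysis of the trial as an input.

\begin{assumption}\label{a:trial}
An interval $[\hat\theta_L,\hat\theta_U]\subseteq[-1,1]$, computed from the trial and the OS covariates and treatments, covers $\theta$ with probability at least $1-\alpha/2$.
\end{assumption}

Write $r_n=\max\{|\hat\theta_L-\theta|,|\hat\theta_U-\theta|\}$. Yu et al.\ give transportability conditions under which a reweighted trial identifies $\theta$. If the weights are known and bounded, and units are randomized independently with probabilities bounded away from 0 and 1, Hoeffding's inequality gives Assumption \ref{a:trial} with $r_n=O_p\{(A/n_r)^{1/2}\}$ for a trial of size $n_r$. If the trial interval is only asymptotically valid, its coverage error is added to ours. It need not be independent of the OS.

\subsection{Combining the OS and RCT: validity, optimality and the size of the gain}

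Let $\hat\omega=n^{-1}\sum_iD_i$ and $s_n=\{\log(20/\alpha)/(2n)\}^{1/2}$. The combined interval has endpoints
\begin{align}
\hat L&=\max\{\hat\omega\hat\theta_L-s_n+\hat c^-,\ \ \hat\theta_L-\Delta,\ \ \hat o^-\},\label{eq:Lhat}\\
\hat U&=\min\{\hat\omega\hat\theta_U+s_n+\hat c^+,\ \ \hat\theta_U+\Delta,\ \ \hat o^+\}.\notag
\end{align}
In the limits below, the population is fixed and $n\to\infty$. The level may be fixed or may vary with $A=o(n)$, so $\alpha\to0$ is allowed.

\begin{assumption}\label{a:cons}
We have $r_n\to0$ in probability, and $E_1|G_X(I)-F_X(I)|\to0$ for every interval $I$, where the expectation also averages over the training sets.
\end{assumption}

The second requirement places no restriction on the population. Nearest-neighbor regression, with a number of neighbors that tends to infinity and is $o(n)$, is $L_1$-consistent for every bounded response and every covariate law on $\mathbb R^d$ (Stone, 1977). Applying it to the indicators $\ind\{Y_{i1}\in I\}$ of the training sets gives a suitable $G_x$.

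\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:trial} holds.
\begin{enumerate}
\item[(a)] For every $n\geq2$, every $k\geq1$ and every working model,
\[
\Pr\{\hat L\le L_k\le\beta\le U_k\le\hat U\}\ge1-\alpha .
\]
\item[(b)] Under Assumption \ref{a:cons}, $\hat L\ge L_k-o_p(1)$ and $\hat U\le U_k+o_p(1)$.
\item[(c)] Let $k\ge2$, and let $F_x$ satisfy \eqref{eq:margin} with the same $\kappa$ and $B$ for all $x\notin\X$. Put $\epsilon_n=[E_1\{(1-D)\|G_X-F_X\|^3\}]^{1/3}$, with the fitted model held fixed. Then
\[
L_k-\hat L\le r_n+O_p\big\{(A/n)^{(1+\kappa)/4}+\epsilon_n^{1+\kappa}+\epsilon_n^2\log(2/\epsilon_n)\big\}.
\]
The same bound holds for $\hat U-U_k$ if the $F_x^\dagger$ satisfy \eqref{eq:margin}.
\end{enumerate}
\end{theorem}

The procedure uses none of $\kappa$, $B$ and $\epsilon_n$. If $\alpha$ is fixed and $\epsilon_n=O_p\{n^{-1/4}(\log n)^{-1/2}\}$, the OS term is $O_p(n^{-(1+\kappa)/4})$. A nuisance rate near $n^{-1/4}$ is needed for coverage in Yadlowsky et al.\ (2022). Here it affects only the length.

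The next theorem gives matching lower bounds. They hold at each given law, so they apply even to a procedure tuned to that law.

\begin{theorem}\label{thm:lower}
Let $\widetilde L$ be any honest lower limit.
\begin{enumerate}
\item[(a)] Suppose that $k\ge2$, or that $k=1$ and $X$ has no atoms outside $\X$. Then $P(\widetilde L\le L_k)\ge1-\alpha$ at every sample size.
\item[(b)] Suppose that $k\ge2$, $\Gamma>1$, $L_k>\theta-\Delta$, and $X$ has no atoms outside $\X$. Let $\kappa\in[0,1]$. Suppose that, on a part of the external support with positive probability, $F_x$ is nondegenerate and, if $\kappa<1$, satisfies $F_x([e(F_x)-u,e(F_x)+u])\ge B'u^\kappa$ for $0<u\le1$, where $B'>0$. Then there is $c>0$, not depending on $\widetilde L$, such that for all large $n$,
\[
P\big\{\widetilde L\le L_k-c\,n^{-(1+\kappa)/4}\big\}\ge0.9-\alpha .
\]
\end{enumerate}
The symmetric statements hold for upper limits.
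\end{theorem}

Thus a second control improves the attainable limit, whereas any further fixed number of controls improves neither the limit nor the rate. The absence of atoms describes studies in which covariate values do not recur across sets. If they do recur, pairs with equal covariates can be merged into larger sets.

We now compare with the existing approach. Let $p^o(\beta_0)$ and $p^r(\beta_0)$ be independent $p$-value functions, nondecreasing in $\beta_0$. The first uses the OS and is valid for $\beta\le\beta_0$ under every law satisfying \eqref{eq:gamma}. The second uses the trial and is valid for $\theta\le\beta_0+\Delta$. Let $\chi_a$ be the $a$-quantile of the product of two independent uniform variables. The OS, RCT and Fisher lower limits are the infima of the $\beta_0$ for which, respectively,
\[
p^o(\beta_0)>\alpha/2,\qquad p^r(\beta_0)>\alpha/2,\qquad p^o(\beta_0)p^r(\beta_0)>\chi_{\alpha/2}.
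\]
Upper limits are defined symmetrically. Call the studies \emph{tied} if the endpoints of the OS and RCT intervals both converge in probability to those of $[\theta-\Delta,\theta+\Delta]$. For a consistent trial, this is Assumption 4.3 of Yu et al.\ (2024) at both ends.

\begin{theorem}\label{thm:gain}
Suppose that Assumptions \ref{a:trial} and \ref{a:cons} hold and, if $k=1$, that $X$ has no atoms. Let $[\widetilde L,\widetilde U]$ be the OS, RCT or Fisher interval, and put $g^-=L_k-L_k^\cap\geq0$ and $g^+=U_k^\cap-U_k\geq0$. For every $\delta>0$,
\[
\Pr\{\hat L\ge\widetilde L+g^--\delta,\ \ \hat U\le\widetilde U-g^++\delta\}\ge1-\alpha-o(1).
\]
If the studies are tied, then $g^-=\omega\theta-a_k^-$ and $g^+=a_k^+-\omega\theta$, and
\begin{equation}\label{eq:gain}
g^-+g^+\ \ge\ (1-1/\Gamma)\,E_1\{D\operatorname{mad}(F_X)\},
\end{equation}
where $\operatorname{mad}$ is the mean absolute deviation about the mean. If, in addition, the right side of \eqref{eq:gain} is positive and \eqref{eq:gamma} holds on $\X$ with some $\Gamma'<\Gamma$, then both $g^-$ and $g^+$ are positive.
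\end{theorem}

The gain \eqref{eq:gain} does not shrink with the sample size. It is positive whenever $\Gamma>1$ and the control outcome on $\X$ is not a function of the covariates. When $\alpha\to0$, as in Yu et al., the comparison holds with probability tending to one. The proof uses only that the competitor covers $[L_k^\cap,U_k^\cap]$. For $k\geq2$ it therefore also applies to the intervals of Balaji and Lehmann (2026), which are built to cover the intersection.

\section{Analytic Examples and Scope}\label{sec:examples}

We have not used Theorems 1 and 5 of Yu et al.\ (2024). As stated in the arXiv version, each needs a further hypothesis.

\subsection{Heterogeneous effects and the paired test}

For pairs, their Theorem 1 rejects $\beta=\beta_0$ when the studentized mean of $d_i-|d_i|(\Gamma-1)/(\Gamma+1)$ is large, where $d_i=Y_{i0}-Y_{i1}-\beta_0$. Take $\Gamma=3$ and two covariate values that are equally likely among the treated:
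\[
\begin{array}{c|ccc}
 & Y(1) & Y(0)\mid Z=0 & Y(0)\mid Z=1\\\hline
x_1 & 0 & \text{Bernoulli}(1/4) & \text{Bernoulli}(1/2)\\
x_2 & 3/5 & \text{Bernoulli}(3/4) & \text{Bernoulli}(9/10)
\end{array}
\]
Both odds ratios equal 3, so \eqref{eq:gamma} holds, and $\beta=-2/5$. At $\beta_0=\beta$ the summand has mean $-3/40$ at $x_1$ and $1/8$ at $x_2$, hence $1/40$ overall. The true value is rejected with probability tending to one. Fogarty (2023) describes a related failure for the sample average effect in larger sets. This is why Theorem \ref{thm:gain} compares only with valid $p$-values.

\subsection{Unequal precision and Fisher's rule}

Let $N_1,N_2$ be independent standard normal variables. For an upper limit, take the $p$-values $\Phi(N_1-s\beta_0)$ and $\Phi(N_2-\sqrt s\,\beta_0)$, with $\alpha=1/s\to0$. They are continuous and monotone, and both limits tend to zero, as their Assumption 4 requires. At the first study's limit, the product of the $p$-values is $\alpha\{\Phi(N_2)+o_p(1)\}$. Since $\chi_\alpha(1-\log\chi_\alpha)=\alpha$, we have $\chi_\alpha=o(\alpha)$. With probability tending to one, the Fisher limit is therefore worse than that of the first study. Theorem \ref{thm:gain} needs no condition on relative precision.

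\subsection{Limitations}

Our optimality statements concern limits and rates, and not the constants multiplying the rates. Sample splitting, the division of $\alpha$ and the last term of \eqref{eq:chat} are conservative, so the Fisher interval may be shorter in small studies. We report no simulations. When $g^-=g^+=0$, as at $\Gamma=1$, we claim no gain, and Theorem \ref{thm:lower} shows that no honest interval can improve on the intersection in the limit.

\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Details of the analysis of the observational study}

\subsection{Basic properties of the expectile}

Call a probability density $\rho$ with respect to $F$ a \emph{tilt} if $\rho_0\le\rho\le\Gamma\rho_0$ for some constant $\rho_0>0$. The following facts are known; part (iii) is Lemma 2.2 of Yadlowsky et al.\ (2022) together with convexity. We include the short proof.

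\begin{lemma}\label{lem:exp}
Let $F$ and $G$ have finite means, let $t\in\mathbb R$, and put $d=e(F)-t$.
\begin{enumerate}
\item[(i)] $F\psi_t=\int_0^d[1+\gamma\{1-F(t+u)\}]\,du$. Hence $d$ has the sign of $F\psi_t$, and $|F\psi_t|/\Gamma\le|d|\le|F\psi_t|$.
\item[(ii)] Both $|F\psi_t-G\psi_t|$ and $|e(F)-e(G)|$ are at most $\Gamma W(F,G)$.
\item[(iii)] The tilts form a convex set, and their means $\int y\rho\,dF$ fill $[1-e(F^\dagger),e(F)]$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} The map $s\mapsto F\psi_s$ is Lipschitz, with derivative $-1-\gamma\{1-F(s)\}$ almost everywhere. This gives (i). The function $\psi_t$ is $\Gamma$-Lipschitz, which gives the first bound in (ii). The second follows from (i) with $t=e(G)$.

For (iii), convexity is immediate. With $t=e(F)$, any tilt satisfies $\rho(y)(y-t)\le\rho_0\psi_t(y)$, so its mean is at most $t$. Equality holds for $\rho(y)\propto1+\gamma\ind\{y>t\}$. Reflection gives the other endpoint. \QED

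\subsection{Scores for matched pairs}

Fix $m\ge1$. Let $v_F$ be the law of $\lfloor mY\rfloor/m$ for $Y\sim F$. Let $\mathcal H_m$ be the finite set of laws on $\{0,1/m,\dots,1\}$ whose masses are multiples of $1/m$. It contains the point masses. For a law $v$ on this grid, linear programming duality gives
\begin{equation}\label{eq:LP}
\ell_m(v):=\max\Big\{\sum_{h\in\mathcal H_m}w_he(h): w\ge0,\ \sum_hw_hh=v\Big\}
=\min\{vf: hf\ge e(h)\text{ for all }h\in\mathcal H_m\}.
\end{equation}
The dual polyhedron lies in $\{f:f(y)\ge y\}$, so it contains no line, and the minimum is attained at one of its finitely many vertices. Given $G$, take the first optimal vertex $f$ for $v=v_G$ in a fixed ordering, and set
\[
\Pi_m(y)=f(\lfloor my\rfloor/m)+2\Gamma/m .
\]
If $C_m$ is the largest sup norm of a vertex, then $|\Pi_m|\le C_m+2\Gamma/m$.

\begin{lemma}\label{lem:pairs}
For all $F$ and $G$,
\[
0\le F\Pi_m-e_1(F)\le3\Gamma/m+2C_m\sum_y|v_F\{y\}-v_G\{y\}| .
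\]
Moreover, $F$ has a finite decomposition $\sum_hw_hH_h$, measurable in $F$, with $\sum_hw_he(H_h)\ge e_1(F)-3\Gamma/m$.
\end{lemma}

\noindent{\bf Proof.} Let $V$ be uniform on $[0,1)$. The distribution function $\lfloor mv_F(\cdot)+V\rfloor/m$ defines a random $h\in\mathcal H_m$ with $Eh=v_F$ and $W(h,F)\le2/m$. For any dual feasible $f$, Lemma \ref{lem:exp}(ii) gives
\[
e(F)\le Ee(h)+2\Gamma/m\le v_Ff+2\Gamma/m .
\]
The right side is affine in $F$, so it also bounds $e_1(F)$. This proves the first inequality, and shows that $e_1(F)\le\ell_m(v_F)+2\Gamma/m$.

Conversely, let $w$ be the first optimal basic solution of \eqref{eq:LP} at $v_F$, in a fixed ordering of the bases. If $w_h>0$, then $h\ll v_F$, and we may define
\[
H_h=\sum_yh\{y\}\,F(\,\cdot\mid\lfloor mY\rfloor/m=y).
\]
Then $\sum_hw_hH_h=F$ and $W(H_h,h)\le1/m$. Hence
\[
e_1(F)\ge\sum_hw_he(H_h)\ge\ell_m(v_F)-\Gamma/m\ge e_1(F)-3\Gamma/m .
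\]
Finally, a vertex $f$ that is optimal at $v_G$ satisfies $v_Ff\le\ell_m(v_F)+2C_m\sum_y|v_F\{y\}-v_G\{y\}|$. Together with $\ell_m(v_F)\le e_1(F)+\Gamma/m$, this gives the second inequality. \QED

\medskip
The proof also shows that $e_1$ is a uniform limit of measurable functions, and so is measurable.

\section{Two relaxations of the framework}

\subsection{Unbounded outcomes}

Suppose that the outcomes are real and $EY_{ij}^2\le v$ for a known $v$. Clipping $Y$ to $[-J,J]$ moves it by at most $Y^2/(4J)$. By Lemma \ref{lem:exp}(ii), this changes $e(F)$ by at most $\Gamma\int y^2dF/(4J)$. The same holds for $e_1$: a decomposition of $F$ can be clipped, and a decomposition of the clipped law lifts to $F$ through the law of $Y$ given its clipped value. Thus $c_k^\pm$ and $a_k^\pm+c_k^\pm$ change by at most $(1+\Gamma)v/(4J)$.

For each integer $J\ge1$, compute the four OS limits from the clipped outcomes, rescaled to $[0,1]$, with $\alpha2^{-J}$ in place of $\alpha$. Transform them back, move them outward by $(1+\Gamma)v/(4J)$, and take the best over $J$. Drop the restriction of the trial interval to $[-1,1]$, and multiply $s_n$ by $\max(|\hat\theta_L|,|\hat\theta_U|)$. Theorem \ref{thm:main}(a) then follows by a union bound. Part (b) follows by applying its proof at a fixed, arbitrarily large $J$.

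\subsection{Inexact matches}

Let $k\ge2$. Suppose that the sets are i.i.d., but that the controls of set $i$ are conditionally independent with laws only known to lie within $\eta$ of $F_{X_i}$ in $\|\cdot\|$. For two such laws, put $\bar F=(F_1+F_2)/2$ and $H=(F_1-F_2)/2$. For $K\in\{S_b,R_b\}$, symmetry gives
\[
\iint K\,dF_1\,dF_2=\bar F^2K-H^2K .
\]
The first term is at least $e(F_{X_i})-\Gamma\eta$. The signed measure $H$ has total mass zero, with $|H\psi_t|\le\Gamma\eta$, $|H\xi|\le\eta$ and $|H\zeta_u|\le2\eta$. Since $\lambda\le1/(2b)$, it follows that $H^2K\le2\Gamma^3\eta^2/b$. Theorem \ref{thm:main}(a) therefore remains true if $\Gamma\eta+2\Gamma^3\eta^2/b$ is subtracted inside the braces of \eqref{eq:chat}.

\section{Proofs of the main results}

Replacing $Y$ by $1-Y$ changes the signs of $\beta$ and $\theta$ and exchanges lower and upper limits. It therefore suffices to treat lower limits.

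\subsection{Proof of Proposition \ref{prop:id}}

By Bayes' rule, the density of $(Y(0),Y(1))$ given $X=x,Z=1$, relative to its law given $X=x,Z=0$, is proportional to the odds in \eqref{eq:gamma}. Averaging over $Y(1)$ shows that $Y(0)$ given $X=x,Z=1$ is distributed as a tilt of $F_x$. By Lemma \ref{lem:exp}(iii) and $e_k\ge e$, the effect among the treated at $x$ lies in $[\tau_k^-(x),\tau_k^+(x)]$. Integrating gives $a_k^-\le\omega\theta\le a_k^+$ and $c_k^-\le\beta-\omega\theta\le c_k^+$. With \eqref{eq:delta}, these give the stated inequalities.

The converse uses the following \emph{completion}. Suppose that a distribution $H_x$ and a tilt $\rho_x$ of it are given for each $x\notin\X$. At such $x$, let $Y(0)$ have law $H_x$ when $Z=0$ and $\rho_xH_x$ when $Z=1$. Let $Y(1)$ be independent of $(Y(0),Z)$ given $X=x$, with the original law of the treated outcome. Leave everything else unchanged. The odds of treatment are then proportional to $\rho_x(Y(0))$, so \eqref{eq:gamma} holds.

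Take $H_x=F_x$, so that the law of the data is unchanged. Let $\rho_x$ be a convex combination of the two extremal tilts, with a weight that does not depend on $x$. As the weight varies, $\beta$ runs over $[\omega\theta+c_2^-,\omega\theta+c_2^+]$. The values in $[L_2,U_2]$ also satisfy \eqref{eq:delta}. \QED

\subsection{Proof of Proposition \ref{prop:pairs}}

If $\Gamma=1$, then $e$ is affine. On a two-point support, $e$ is an increasing affine function of $\Gamma q/(1+\gamma q)$, which is concave in the upper mass $q$. In these cases, and for a point mass, $e_1=e$.

Otherwise put $t=e(F)$ and $\sigma^2=F\psi_t^2>0$. We first find laws $H_1,H_2$ with average $F$, each having density at least $1/2$ with respect to $F$, such that
\begin{equation}\label{eq:split}
H_1\psi_t=H_2\psi_t=0,\qquad H_1(Y>t)<H_2(Y\ge t).
\end{equation}
If $F$ has an atom at $t$, take $H_1=H_2=F$. If not, both sides of $t$ have positive mass, and $F$ is nondegenerate on at least one of them. Hence $1$, $\psi_t$ and $\ind\{y>t\}$ are linearly independent in $L_2(F)$. Let $f$ be the residual of $\ind\{y>t\}$ after projection on $1$ and $\psi_t$. It is bounded, and $\int_{y>t}f\,dF=Ff^2>0$. For small $\eta>0$, the laws $H_1=(1-\eta f)F$ and $H_2=(1+\eta f)F$ satisfy \eqref{eq:split}.

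For small $z>0$, $H_1+z\psi_tF$ and $H_2-z\psi_tF$ are distributions with average $F$. By Lemma \ref{lem:exp}(i), their expectiles are
\[
t+\frac{z\sigma^2}{1+\gamma H_1(Y>t)}+o(z)\qquad\text{and}\qquad t-\frac{z\sigma^2}{1+\gamma H_2(Y\ge t)}+o(z).
\]
By \eqref{eq:split}, their average exceeds $t$ when $z$ is small. \QED

\subsection{Proof of Theorem \ref{thm:score}}

Put $h=F\psi_t$ and $d=e(F)-t\in[-1,1]$. Since $G\psi_t=0$, Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:dh}
|d|\le|h|\le\Gamma W(F,G)\le\Gamma\|F-G\| .
\end{equation}

\emph{The score $S_b$.} We have $F^2S_b=t+h^2/(2b)+b/2\ge t+|h|\ge e(F)$. Part (b) follows from \eqref{eq:dh}. Since $|\psi_t|\le\Gamma$, we have $|S_b|\le(3+\Gamma^2)/(2b)\le2\Gamma^3/b$.

\emph{The score $R_b$.} The integrand in Lemma \ref{lem:exp}(i) equals $\nu-\gamma\{F(t+u)-G(t)\}$. Rearranging gives the exact expansion
\begin{equation}\label{eq:expand}
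e(F)=t+\frac h\nu+\frac\gamma\nu\int_0^d\{F(t+u)-G(t)\}\,du .
\end{equation}
The integrand here is $\{G(t+u)-G(t)\}+F\xi+F\zeta_u$, and we bound the three contributions in turn. By monotonicity of $G$,
\[
\Big|\int_0^d\{G(t+u)-G(t)\}\,du\Big|\le|d|\,|G(t+d)-G(t)|\le\lambda(d^2+b^2).
\]
Next, $|d\,F\xi|\le d^2/2+(F\xi)^2/2$. Finally, the inequality $|x|\le w+x^2/(4w)$ with $w=|u|+b$ gives
\[
\Big|\int_0^dF\zeta_u\,du\Big|\le\frac{d^2}2+b|d|+\frac14\int_{-1}^1\frac{(F\zeta_u)^2}{|u|+b}\,du .
\]
Use $b|d|\le(d^2+b^2)/2$ and $d^2\le h^2$. The integral in \eqref{eq:expand} is then at most $q$ in absolute value, where
\[
q=\Big(\lambda+\frac32\Big)(h^2+b^2)+\frac{(F\xi)^2}2+\frac14\int_{-1}^1\frac{(F\zeta_u)^2}{|u|+b}\,du .
\]
By \eqref{eq:R}, $F^2R_b=t+h/\nu+\gamma q/\nu$. As $\nu\ge1$,
\begin{equation}\label{eq:sandwich}
0\le F^2R_b-e(F)\le2\gamma q .
\end{equation}

Let $I_u$ be the left-open, right-closed interval with endpoints $t$ and $t+u$. Then $\zeta_u=\pm\{\ind_{I_u}-G(I_u)\}$, so $|\zeta_u|\le1$. Also $|\xi|\le1$, $\lambda\le1/(2b)$ and
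\[
\int_{-1}^1\frac{du}{|u|+b}=2\log(1+1/b)\le\min\{2/b,\ 2\log(2/b)\}.
\]
Hence $|R_b|\le\{1+\Gamma+\gamma(2\Gamma^2+3)\}/b=(2\Gamma^3-2\gamma^2)/b$. This completes (a).

\emph{Part (c).} By \eqref{eq:dh}, $I_u$ lies within $|u|+\Gamma\epsilon$ of $e(F)$. Since $G(I_u)\le F(I_u)+2\epsilon$ and $\epsilon\le1$, condition \eqref{eq:margin} gives
\[
F(I_u)+G(I_u)\le C(|u|^\kappa+\epsilon^\kappa).
\]
Put $\bar\lambda=(b^\kappa+\epsilon^\kappa)/b\geq1$. Both $|u|^{1+\kappa}/(u^2+b^2)$ and $|u|^\kappa/(|u|+b)$ are at most $b^{\kappa-1}$. Also $F\zeta_u^2\le F(I_u)+G(I_u)$. Therefore
\[
\lambda\le C\bar\lambda,\qquad\int_{-1}^1\frac{F\zeta_u^2}{|u|+b}\,du\le C\bar\lambda .
\]
The $L_2(F\times F)$ norm of $\zeta_u(y)\zeta_u(y')$ equals $F\zeta_u^2$, so Minkowski's inequality gives the second bound in (c). For the first, insert $|h|\le\Gamma\epsilon$, $|F\xi|\le\epsilon$ and $|F\zeta_u|\le2\epsilon$ into $q$, and use \eqref{eq:sandwich}. \QED

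\subsection{Proof of Theorem \ref{thm:main}}

We use Theorem 4 of Maurer and Pontil (2009), rescaled. If $T_1,\dots,T_n$ are i.i.d.\ in $[-M,M]$ and $n\geq2$, then with probability at least $1-\delta$,
\[
ET_1\ge\bar T-\sqrt{\frac{2\hat\sigma^2\log(2/\delta)}n}-\frac{14M\log(2/\delta)}{3(n-1)}.
\]
Write $E^*$ for expectation given the training sets, and $\hat c_K$ for the expression in braces in \eqref{eq:chat}. Given the training sets, the $T_i$ are i.i.d. By Theorem \ref{thm:score}(a) or Lemma \ref{lem:pairs},
\begin{equation}\label{eq:bias}
c_k^--E^*T_1=E^*\big[(1-D_1)\{K_1-e_k(F_{X_1})\}\big]\ge0 .
\end{equation}

\emph{Part (a).} Take $\delta=\alpha\pi_K/10$ and sum over $K$. This gives $\Pr(\hat c^->c_k^-)\le\alpha/10$. The same bound holds for each of the events $\hat c^+<c_k^+$, $\hat o^->a_k^-+c_k^-$ and $\hat o^+<a_k^++c_k^+$. By Hoeffding's inequality it also holds for $|\hat\omega-\omega|>s_n$. With probability at least $1-\alpha$, none of these five events occurs and the trial interval covers $\theta$.

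On that event, $\hat\omega\hat\theta_L-s_n\le\hat\omega\theta-s_n\le\omega\theta$, because $|\theta|\le1$. Also $\hat o^-\le\omega\theta+c_k^-$ by Proposition \ref{prop:id}. Each of the three terms in \eqref{eq:Lhat} is therefore at most $L_k$.

\emph{Part (b).} Comparing \eqref{eq:target} with \eqref{eq:Lhat} gives, for every $K$ in the list,
\begin{equation}\label{eq:reduce}
L_k-\hat L\le r_n+|\hat\omega-\omega|+s_n+(c_k^--\hat c_K)_+ .
\end{equation}
The two middle terms are $O_p\{(A/n)^{1/2}\}$.

Let $k\ge2$ and fix $\delta\in(0,1/2)$. For large $n$ there is $j=O(\log n)$ with $b_j\in[\delta,2\delta]$. For $K=S_{b_j}$, $M_K$ is bounded and $\Lambda_K/n\to0$, so $\hat c_K=E^*T_1+o_p(1)$. By Theorem \ref{thm:score}(b), the bias \eqref{eq:bias} is at most
\[
\delta+\{\Gamma+\Gamma^2/(2\delta)\}\,E^*W(F_{X_1},G_{X_1}).
\]
Assumption \ref{a:cons} and dominated convergence in $y$ show that the last expectation is $o_p(1)$. Since $\delta$ is arbitrary, the claim follows.

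For $k=1$, fix $m$ and take $K=\Pi_m$. Again $\hat c_K=E^*T_1+o_p(1)$. By Lemma \ref{lem:pairs} and Assumption \ref{a:cons}, the bias is at most $3\Gamma/m+o_p(1)$, and $m$ is arbitrary.

\emph{Part (c).} Let $n\geq A$ and put $b_*=\max(\epsilon_n,b_0)\le1$. Take the smallest $j$ with $2^jb_0\ge b_*$, and put $b=b_j$ and $K=R_b$. This choice is fixed given the training sets. We have $b_*\le b\le2^jb_0\le2b_*$. Since $A\ge\log2$,
\[
\Lambda_K/n=(A+\log80+j\log2)/n\le C16^jA/n\le Cb^4 .
\]
Write $\epsilon(x)=\|G_x-F_x\|$. H\"older's inequality gives $E_1\{(1-D)\epsilon(X)^a\}\le b^a$ for $0\le a\le3$. Integrating Theorem \ref{thm:score}(c) over the external support therefore gives
\[
c_k^--E^*T_1\le C\{b^{1+\kappa}+\epsilon_n^2\log(2/b)\},\qquad E^*T_1^2\le Cb^{2\kappa-2}.
\]
For the second bound, note that averaging over pairs of controls does not increase the $L_2$ norm. Since $E^*\hat\sigma_K^2\le E^*T_1^2$ and $M_K\le C/b$,
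\begin{align*}
E^*(c_k^--\hat c_K)_+&\le C\Big\{b^{1+\kappa}+\epsilon_n^2\log\frac2b+b^{\kappa-1}\sqrt{\frac{\Lambda_K}n}+\frac{\Lambda_K}{bn}\Big\}\\
&\le C\{b_*^{1+\kappa}+\epsilon_n^2\log(2/\epsilon_n)\}.
\end{align*}
The conditional Markov inequality and \eqref{eq:reduce} finish the proof. \QED

\subsection{Proof of Theorem \ref{thm:lower}}

Let $H_{x,v}$, for $x\notin\X$ and $v\in[0,1]$, be a measurable family of distributions. Let $Q$ be the law of the data obtained from $P$ by one change: each external set draws its own independent uniform variable $V_i$, and then draws its controls independently from $H_{X_i,V_i}$. With $V$ uniform and independent of $X$, put
\[
\beta_H=\omega\theta+E_1\big[(1-D)\{\mu(X)-e(H_{X,V})\}\big].
\]

\begin{lemma}\label{lem:hide}
If $X$ has no atoms outside $\X$ and $|\beta_H-\theta|<\Delta$, then every honest lower limit satisfies $Q(\widetilde L\le\beta_H)\ge1-\alpha$.
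\end{lemma}

\noindent{\bf Proof.} Partition the external support into $N$ cells of equal probability among the treated, and attach independent uniform variables $V^1,\dots,V^N$ to the cells. Given these variables, let $P_V$ be the completion that uses $H_{x,V^l}$ on cell $l$, with the tilt of largest mean. Then $\beta(P_V)$ has mean $\beta_H$. It is a constant plus $N$ independent terms of range at most $1/N$, so its variance is at most $1/N$.

Fix $0<\delta<\Delta-|\beta_H-\theta|$. With probability at least $1-1/(N\delta^2)$ we have $|\beta(P_V)-\beta_H|\le\delta$. In that case $P_V\in\N(P)$, and so $P_V(\widetilde L\le\beta_H+\delta)\ge1-\alpha$.

The probability that two matched sets fall in the same cell is at most $2n^2/N$. Given covariates for which this does not happen, the average of $P_V$ over the $V^l$ coincides with $Q$. Therefore
\[
Q(\widetilde L\le\beta_H+\delta)\ge(1-\alpha)\{1-1/(N\delta^2)\}-2n^2/N .
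\]
Let $N\to\infty$ and then $\delta\downarrow0$. \QED

\medskip
\emph{Part (a).} Proposition \ref{prop:id} supplies $P'\in\N(P)$ with $\beta(P')=L_2$ and the same law of the data. Hence $P(\widetilde L\le L_2)\ge1-\alpha$ for every $k$. It remains to treat $k=1$ when $L_1<L_2$. In that case $L_2=\omega\theta+c_2^-$.

Fix $\beta_0\in(L_1,L_2)$; it satisfies $|\beta_0-\theta|<\Delta$. Let $H_{x,V}$ select a component of the decomposition of $F_x$ in Lemma \ref{lem:pairs}, with the corresponding weights. For large $m$, this gives $\beta_H\le\omega\theta+c_1^-+3\Gamma/m<\beta_0$. The trivial choice $H_{x,v}=F_x$ gives $\beta_H=L_2>\beta_0$. Randomizing between the two gives a family with $\beta_H=\beta_0$ and $\int_0^1H_{x,v}\,dv=F_x$. Since $k=1$, $Q$ is the law of the data under $P$. Apply Lemma \ref{lem:hide} and let $\beta_0\downarrow L_1$.

\emph{Part (b).} Write $t=e(F_x)$ and $\sigma_x^2=F_x\psi_t^2\le\Gamma^2$. Choose $\sigma>0$ and a subset $\mathcal S$ of the external support, with positive probability, on which the hypotheses hold and $\sigma_x\ge\sigma$. Outside $\mathcal S$ put $H_{x,v}=F_x$. On $\mathcal S$, for $0<z\le1/\Gamma$, consider the distributions
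\[
H_x^\pm=(1\pm z\psi_t)F_x .
\]
They satisfy $H_x^\pm\psi_t=\pm z\sigma_x^2$ and $\|H_x^\pm-F_x\|\le\Gamma z$. Put $d_\pm=e(H_x^\pm)-t$ and $z_0=z\sigma^2/\Gamma\leq1$. By Lemma \ref{lem:exp}(i), $z_0\le\pm d_\pm\le\Gamma^2z$.

Suppose that $\kappa<1$, and let $H_{x,V}$ equal $H_x^+$ or $H_x^-$ with equal probabilities. Apply \eqref{eq:expand} with $G=F_x$ and $F=H_x^\pm$, and add the two equations. The linear terms cancel, leaving
\begin{align*}
d_++d_-&\ge\frac\gamma\nu\Big[\int_0^{z_0}\{F_x(t+u)-F_x(t-u)\}\,du-2\Gamma^3z^2\Big]\\
&\ge\frac\gamma\nu\Big(\frac{B'z_0^{1+\kappa}}2-2\Gamma^3z^2\Big)\ \ge\ c_1z^{1+\kappa}
\end{align*}
for some $c_1>0$ and all small $z$, uniformly on $\mathcal S$. Relative to $P$, the controls of a set with $X_i\in\mathcal S$ have density
\[
\frac12\prod_{j=1}^k\{1+z\psi_t(y_j)\}+\frac12\prod_{j=1}^k\{1-z\psi_t(y_j)\}.
\]
The odd terms cancel and the remaining products are orthogonal. The $\chi^2$ divergence for one set is thus
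\[
\sum_{j\ge2,\ j\text{ even}}\binom kj(z\sigma_x)^{2j}\le2^k\Gamma^4z^4 .
\]
We take $z=c_0n^{-1/4}$.

If $\kappa=1$, take $H_{x,v}=H_x^+$. The expectile rises by at least $z_0$, and the divergence for one set is $(1+z^2\sigma_x^2)^k-1\le2^k\Gamma^2z^2$. We take $z=c_0n^{-1/2}$.

Given the covariates, one plus the $\chi^2$ divergence multiplies over the $2n$ sets. In both cases a small $c_0$ therefore makes the total variation distance between $Q$ and $P$ at most $0.1$. Also $L_k=\omega\theta+c_k^-$ by hypothesis, so $\beta_H\le L_k-cn^{-(1+\kappa)/4}$ for some $c>0$, and $\beta_H\to L_k$. Since $\theta-\Delta<L_k\le\theta+\Delta$, Lemma \ref{lem:hide} applies for large $n$ and gives the result. \QED

\subsection{Proof of Theorem \ref{thm:gain}}

The proof of Theorem \ref{thm:lower}(a) works at any level in $(0,1)$. It also applies to the OS alone: treat every covariate value as external, omit the term $\omega\theta$, and drop \eqref{eq:delta}. For each $a\in(0,1)$, the limit $\inf\{\beta_0:p^o(\beta_0)>a\}$ is valid at level $1-a$ under \eqref{eq:gamma}. It is therefore at most $a_k^-+c_k^-$ with probability at least $1-a$. By monotonicity,
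\[
P\{p^o(\beta_0)\le a\}\le a\quad\text{for all }\beta_0>a_k^-+c_k^- .
\]
The same inequality holds for $p^r(\beta_0)$ when $\beta_0\ge\theta-\Delta$. Thus, for $\beta_0>L_k^\cap$, the two $p$-values are independent and stochastically at least uniform. Each of the three rules retains $\beta_0$ with probability at least $1-\alpha/2$. Letting $\beta_0\downarrow L_k^\cap$, and arguing symmetrically at the other end, gives
\[
P(\widetilde L\le L_k^\cap,\ \widetilde U\ge U_k^\cap)\ge1-\alpha .
\]
The first claim now follows from Theorem \ref{thm:main}(b).

Suppose that the studies are tied. The OS lower limit converges to $\theta-\Delta$ and is at most $a_k^-+c_k^-$ with probability at least $3/4$. Hence
\[
\theta-\Delta\le a_k^-+c_k^-\le\omega\theta+c_k^- .
\]
It follows that $g^-=\omega\theta-a_k^-$, and likewise $g^+=a_k^+-\omega\theta$. If $F$ has mean $\bar y$, then $F\psi_{\bar y}=\gamma\operatorname{mad}(F)/2$. Lemma \ref{lem:exp}(i) gives $e(F)\ge\bar y+\gamma\operatorname{mad}(F)/(2\Gamma)$. Adding the same inequality for $F^\dagger$ yields
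\[
\tau_k^+(x)-\tau_k^-(x)\ge e(F_x)+e(F_x^\dagger)-1\ge(\gamma/\Gamma)\operatorname{mad}(F_x).
\]
Integrating over $\X$ proves \eqref{eq:gain}.

For the last claim, let $t'$ be the expectile of $F_x$ computed with $\Gamma'$. By Lemma \ref{lem:exp}(iii), $E_1\{Y(0)\mid X=x\}\le t'$ on $\X$. If $F_x$ is nondegenerate, then $F_x\psi_{t'}=(\Gamma-\Gamma')\int(y-t')_+\,dF_x>0$, so $e(F_x)>t'$. Therefore
\[
g^-=E_1\big[D\{e_k(F_X)-Y(0)\}\big]>0,
\]
and $g^+>0$ by symmetry. \QED

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Balaji, G. and Lehmann, B. (2026). Combining confidence intervals across data sources for partially identified causal effects. arXiv:2612.04164.
\item B\"ucker, M. (2026). Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.
\item Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.
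\item Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120. arXiv:2112.11449.
\item Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. \emph{Biometrics} 79. arXiv:1908.07352.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Jiang, K., Hu, W., Yang, S., Lai, X. and Zhou, X. (2024). Improve sensitivity analysis synthesizing randomized clinical trials with limited overlap. arXiv:2409.07391.
\item Lanners, Q., Rudin, C., Volfovsky, A. and Parikh, H. (2025). Data fusion for partial identification of causal effects. arXiv:2505.24296.
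\item Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of the 22nd Conference on Learning Theory}.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd edition. Springer.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.
\item Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Annals of Statistics} 50. arXiv:1808.09521.
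\item Yu, R., Karmakar, B., Vandeleest, J. and Schwarz, E. B. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.
\end{list}}

\end{document}
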